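# How Many Dual Variables Does Global Flatness Need? Sharp Duality Gaps for Perturbation Consensus in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

FedSMOO pursues a flat minimum of the global loss by requiring all clients to share one sharpness-aware perturbation, and it enforces this requirement with a dual variable. We ask how many dual variables are needed for such a Lagrangian to measure global sharpness within a factor $R$. For $m$ convex quadratic clients in dimension $d$, FedSMOO's own multipliers are off by exactly $\min\{m,d\}$ in the worst case. We then add multipliers on $k$ quadratic features of the perturbation. For every choice of features and sufficiently many clients, the factor is at least $d(d+2)/(2k+d+2)$. Consequently, for integer $R\le d$, the least number of extra multipliers is $d^2/(2R)$ up to an additive $d$, and we determine it exactly for $R=1,2,4$ in dimensions divisible by four. With arbitrary continuous features, the best factor is $\Theta(\min\{m,d,d^2/k\})$. The main proof uses a Wishart law on a linear section of the positive definite cone. It also gives a Turán-type inequality for the Lovász number of a noncommutative graph.

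## 1. Introduction

In federated learning (FL), $m$ clients minimize the average of their losses without pooling their data. Sharpness-aware minimization (SAM) replaces a loss by its largest value over a ball of perturbations (Foret et al., 2021). At a minimum, this penalizes the top eigenvalue of the Hessian (Wen et al., 2023). FedSAM (Qu et al., 2022) lets every client choose its own perturbation, so it measures the sharpness of the local losses.

Sun et al. (2023) target the global loss instead. Their FedSMOO gives client $i$ a copy $s_i$ of the perturbation, imposes $s_i=s$, and attaches a dual variable $\mu_i\in\mathbb R^d$ to that constraint. The same device is familiar for consensus on the weights. Here, however, the local problems *maximize* a locally convex function, so a duality gap is to be expected. This raises a question that their convergence analysis does not address:

> *How much of the global sharpness do dual variables on the perturbation recover, and how many would recover it within a factor $R$?*

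We answer it for the second-order model of the losses. Our contributions are:

- We compute the optimal value of FedSMOO's relaxation. At a stationary point it measures exactly the average local sharpness.
- We show that $d^2/(2R)+O(d)$ extra multipliers on quadratic features are necessary and sufficient for a factor $R$. The lower bound holds with equality for real, complex and quaternionic constructions.
- We determine the best factor for arbitrary continuous features up to universal constants, for all $m$, $d$ and $k$. The hard instances are least-squares problems with i.i.d. data.

## 2. Related Work

**SAM in FL:** Methods after FedSMOO estimate a global perturbation from the model history or on the server (Fan et al., 2024; Caldarola et al., 2025). Liu et al. (2026) and Xiao et al. (2026) study the mismatch between local and global flatness. The closest statement is due to Sun and Tao (2026). They show that the local and shared SAM objectives differ by $r(\frac1m\sum_i\|\nabla f_i\|-\|\nabla f\|)+O(r^2)$ at radius $r$. At a stationary point, linear multipliers remove this first-order term. Our results concern the second-order term that remains.

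**Lifted duality:** Lagrangian duals see only envelopes of nonconvex objectives (Falk, 1969). Enlarging the multiplier space is a known remedy. Bauermeister et al. (2022) use finite-dimensional spaces of nonlinear multipliers, and Cifuentes et al. (2024) add redundant constraints to integer programs. Nisan and Segal (2006) bound the dimension of price spaces in allocation problems. We bound the gap of every multiplier space of a given dimension for the sharpness problem. Communication and sketching bounds for spectral quantities (Zhang et al., 2015; Li and Woodruff, 2016) concern different models.

**Matrix domination:** Our constructions are positive maps that dominate the identity, as in the index of Pimsner and Popa (1986) and its extension to operator systems (Araiza et al., 2022). Our lower bounds also allow the dominating matrix to depend nonlinearly on its input. Duan et al. (2013) defined a Lovász number for operator systems. Weaver (2019) and Sahmoud (2026) study Turán problems for their cliques and anticliques. We are not aware of an earlier sharp lower bound on this Lovász number in terms of dimension.

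## 3. Rethinking the FedSMOO Relaxation

### 3.1 Preliminaries

Let $f=\frac1m\sum_i f_i$ on $\mathbb R^d$, with $d\ge2$. Fix a model $w$ and a radius $r>0$, and let $\mathbb B=\{s:\|s\|\le r\}$. For matrices, $\|\cdot\|$ is the operator norm. The space $\mathrm{Sym}_d$ of symmetric matrices has dimension $D=d(d+1)/2$.

**Assumption 1.** Each loss is a convex quadratic,
$$f_i(w+s)=f_i(w)+g_i^\top s+\tfrac12s^\top H_is,\qquad H_i\succeq0,$$
and $\bar H=\frac1m\sum_iH_i\ne0$.

The global SAM value is $\mathcal F=\max_{s\in\mathbb B}f(w+s)$. Dualizing $s_i=s$, with optimal multipliers and exact maximization, gives
$$
\mathcal D_0=\inf_{\mu}\ \max_{s,s_1,\dots,s_m\in\mathbb B}\ \frac1m\sum_i\big[f_i(w+s_i)+\mu_i^\top(s-s_i)\big]\ \ge\ \mathcal F. \tag{1}
$$
Equation (9) of Sun et al. (2023) differs from this Lagrangian in two ways. It linearizes $f_i$, whereas we retain the curvature that defines flatness at a minimum. It also adds the nonnegative term $\frac1{2\alpha}\|s-s_i\|^2$, which could only increase (1).

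We measure the relaxation by its *gap*
$$\Gamma_m(0)=\sup\frac{\mathcal D_0-f(w)}{\mathcal F-f(w)},$$
where the supremum is over all instances satisfying Assumption 1.

### 3.2 What the Multipliers Recover

**Theorem 3.1.** *Let $\bar\lambda=\frac1m\sum_i\|H_i\|$. Then*
$$\mathcal D_0=\max_{s\in\mathbb B}\Big\{f(w+s)+\frac{\bar\lambda}{2}\big(r^2-\|s\|^2\big)\Big\},\qquad \Gamma_m(0)=\min\{m,d\}.$$
*If $\nabla f(w)=0$, then $\mathcal D_0=f(w)+\frac{r^2}2\bar\lambda$, whereas $\mathcal F=f(w)+\frac{r^2}2\|\bar H\|$.*

**Remark 3.2.** The formula for $\mathcal D_0$ is an instance of the classical envelope description of the dual. At a stationary point, the multipliers cancel the local gradients and leave the local curvatures untouched. If all local gradients vanish, $\mathcal D_0$ is the FedSAM objective.

## 4. Methodology

### 4.1 Multipliers on Features of the Perturbation

Fix a continuous map $\phi:\mathbb B\to\mathbb R^k$, independent of the losses. We also dualize the redundant constraints $\phi(s_i)=\phi(s)$:
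$$
\mathcal D_\phi=\inf_{\mu,\nu}\ \max_{s,s_1,\dots,s_m\in\mathbb B}\ \frac1m\sum_i\Big[f_i(w+s_i)+\mu_i^\top(s-s_i)+\nu_i^\top\big(\phi(s)-\phi(s_i)\big)\Big]. \tag{2}
$$
The maximization still splits across clients, and each client now holds $k$ extra multipliers. We have $\mathcal F\le\mathcal D_\phi\le\mathcal D_0$. Define $\Gamma_m(\phi)$ as before, with $\mathcal D_\phi$ in place of $\mathcal D_0$.

Call a linear map $\mathcal T$ on $\mathrm{Sym}_d$ *$R$-dominating* if $\mathcal T(I)=RI$ and $\mathcal T(H)\succeq H$ for all $H\succeq0$. Its features are the forms $s^\top As$, where $A$ runs over a basis of the traceless matrices in its range. There are $\operatorname{rank}\mathcal T-1$ of them, and Appendix A.4 shows that they give gap at most $R$. We use three such maps.

- **Blocks.** Split the coordinates into $R$ nearly equal blocks. Let $\mathcal T(H)$ be $R$ times the block-diagonal part of $H$.
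- **Complex structure** ($R=2$, $d$ even). Let $\mathcal T(H)=H+J^\top HJ$, where $J$ is multiplication by $\sqrt{-1}$ on $\mathbb R^d=\mathbb C^{d/2}$.
- **Quaternionic structure** ($R=4$, $4\mid d$). Let $\mathcal T(H)=H+\sum_{a=1}^3J_a^\top HJ_a$, where the $J_a$ are right multiplications by the imaginary units on $\mathbb R^d=\mathbb H^{d/4}$.

### 4.2 Theoretical Analysis

All proofs are in Appendix A.

#### 4.2.1 Quadratic Features

**Assumption 2.** The features are $\phi_j(s)=s^\top A_js$ for arbitrary $A_1,\dots,A_k\in\mathrm{Sym}_d$.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold.*

*(a) If $m>D$, then*
$$\Gamma_m(\phi)\ \ge\ \frac{d(d+2)}{2k+d+2}.$$

*(b) For all integers $m,b\ge1$, with $n_-=\min\{mb,d\}$ and $n_+=\max\{mb,d\}$,*
$$\Gamma_m(\phi)\ \ge\ \frac{d\,n_-}{2k+2+bd}\Big(1-\frac{n_-+1}{2n_+}\Big)^2 .$$

**Theorem 4.2.** *Let $k^*(R)$ be the least number of quadratic features for which $\Gamma_m(\phi)\le R$ for every $m$. For each integer $1\le R\le d$,*
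$$\frac{d^2}{2R}-\frac d2\ \le\ k^*(R)\ \le\ \frac{d^2}{2R}+d .$$
*Moreover,*
$$k^*(1)=D-1,\qquad k^*(2)=\frac{d^2}4-1\quad(2\mid d),\qquad k^*(4)=\frac{d^2}8-\frac d4-1\quad(4\mid d),\qquad k^*(d)=0.$$

**Remark 4.3.** Theorem 4.1(a) is an equality in all four cases. For every integer $R\le d$, block-diagonal multipliers use at most $3d/2$ more features than the best quadratic design.

#### 4.2.2 Arbitrary Features

**Theorem 4.4.** *Let Assumption 1 hold, and let $\phi$ be any continuous map into $\mathbb R^k$.*

*(a) For all integers $m,b\ge1$,*
$$\Gamma_m(\phi)\ \ge\ \frac{m\,\big(d-(k+1)/b\big)}{(\sqrt{mb}+\sqrt d)^2+1}.$$

*(b) If $m\ge2$ and $k\le D-2$, then $\Gamma_m(\phi)\ge2$.*

**Corollary 4.5.** *For $0\le k<D$, the infimum $\Gamma^*$ of $\Gamma_m(\phi)$ over all continuous $\phi:\mathbb B\to\mathbb R^k$ satisfies*
$$\frac1{18}\min\Big\{m,d,\frac{d^2}{k+1}\Big\}\ \le\ \Gamma^*\ \le\ \min\Big\{m,d,\frac{2d^2}{k+1}\Big\}.$$
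*For $k\ge1$, put $\rho=d^2/(2k)$ and let $d\to\infty$.*

1. *If $m=o(\min\{d,\rho\})$, then $\Gamma^*=(1-o(1))\,m$.*
2. *If $\rho\to\infty$ and $\rho=o(\min\{m,d\})$, then the best quadratic features have gap $(1+o(1))\rho$, and $\Gamma^*\ge(\frac12-o(1))\rho$.*

**Remark 4.6.** For even $d$ and $m\ge2$, we have $\Gamma^*=2$ throughout $d^2/4-1\le k\le D-2$. The last multiplier then brings the gap down to $1$.

#### 4.2.3 A Turán-Type Inequality

An operator system is a subspace $S\subseteq M_d(\mathbb C)$ that contains $I$ and is closed under adjoints. Duan et al. (2013) define
$$\vartheta(S)=\max\{\|I+T\|:T\in S^\perp,\ I+T\succeq0\}.$$

**Corollary 4.7.** *Every operator system satisfies*
$$\vartheta(S)\ \ge\ \frac{d(d+1)}{\dim S+d}.$$
*Equality holds for $\mathbb CI$, for $M_d(\mathbb C)$ and, when $d$ is even, for a system of dimension $d(d-1)/2$.*

For the operator system of a graph, Turán's theorem gives $\vartheta(S)\ge d^2/\dim S$. The third equality case shows that this inequality fails for general operator systems.

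## 5. Worked Examples

We ran no experiments. The numbers below are evaluations of the proved bounds.

**Comparison of the constructions:** The table counts extra multipliers per client for $d=64$. For $R=8$ and $R=16$, the last column applies the quaternionic map inside $R/4$ equal blocks, which uses $d^2/(2R)-d/4-1$ features.

| Gap $R$ | Necessary, by Theorem 4.1(a) | Blocks | Complex or quaternionic |
|---|---|---|---|
| 1 | 2079 | 2079 | – |
| 2 | 1023 | 1055 | 1023 |
| 4 | 495 | 543 | 495 |
| 8 | 231 | 287 | 239 |
| 16 | 99 | 159 | 111 |

**A realistic model size:** Let $d=10^7$ and $m=100$, so that FedSMOO's relaxation has gap $100$. Theorem 4.4(a) with $b=10^4$ gives a gap above $51$ for all continuous features with $k<10^{10}$. About a thousand extra model-sized dual vectors per client therefore cannot halve the gap.

**Impact of heterogeneity:** The proof of Theorem 4.4(a) uses noiseless least squares with $b$ standard Gaussian samples per client, and it bounds the ratio of expected values. This instance does not depend on $\phi$, and all clients sample from the same distribution. Neither random features nor i.i.d. data avoid the bound.

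## 6. Conclusion

At a stationary point, the dual variable on FedSMOO's perturbation removes gradient heterogeneity and none of the curvature heterogeneity. Recovering global sharpness within a factor $R$ takes $d^2/(2R)+O(d)$ further multipliers on quadratic features. Other continuous features can improve the best gap by at most a constant factor. In the second regime of Corollary 4.5 that factor is asymptotically at most two, and we do not know whether any improvement is possible.

These results concern the value of the relaxation (2). They do not describe the iterates of FedSMOO. They also do not restrict methods that learn their features from the Hessians, subtract a consensus penalty, or run a randomized power iteration.

## Appendix A. Proofs

After rescaling $s$, we may take $r=1$. We use repeatedly that $\mathcal F-f(w)\ge\frac12\|\bar H\|$, which follows by testing a top eigenvector of $\bar H$ with the appropriate sign.

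### A.1 Preliminary Lemmas

**Lemma A.1.** *Let $\mathcal P$ be the span of the affine functions and $\phi_1,\dots,\phi_k$. Then*
$$\mathcal D_\phi=\inf\Big\{\max_{\mathbb B}\frac1m\sum_ip_i\ :\ p_i\in\mathcal P,\ \ p_i\ge f_i(w+\cdot)\text{ on }\mathbb B\Big\}.$$

*Proof.* Fix the multipliers. The maximum of $f_i(w+s_i)-\mu_i^\top s_i-\nu_i^\top\phi(s_i)$ is the least constant $c_i$ for which $p_i(s)=c_i+\mu_i^\top s+\nu_i^\top\phi(s)$ majorizes $f_i(w+s)$. What remains in (2) is the maximum of $\frac1m\sum_ip_i$. ∎

On the unit sphere, let $\psi_0=1$ and $\psi_j(s)=\phi_j(s)+\phi_j(-s)$. Extend these functions to $\mathbb R^d$ by homogeneity of degree two. They are continuous, and $\psi_0(x)=\|x\|^2$. Let $\mathcal L$ be their span, and define
$$\Lambda(H_1,\dots,H_m)=\inf\Big\{\max_{\|s\|=1}\sum_ip_i(s)\ :\ p_i\in\mathcal L,\ \ p_i(x)\ge x^\top H_ix\ \text{ for all }x\Big\}.$$

Under Assumption 2, let $\mathcal S=\operatorname{span}\{I,A_1,\dots,A_k\}$ and $\kappa=\dim\mathcal S\le k+1$. Put
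$$c(H)=\inf\{\operatorname{tr}B: B\in\mathcal S,\ B\succeq H\}.$$
The function $c$ is convex and positively homogeneous, and $\operatorname{tr}H\le c(H)\le d\|H\|$. In particular it is continuous.

**Lemma A.2.** *For all $H_1,\dots,H_m\succeq0$,*
$$\Lambda(H_1,\dots,H_m)\le\Gamma_m(\phi)\,\Big\|\sum_iH_i\Big\|.$$
*Under Assumption 2, also $\sum_ic(H_i)\le d\,\Lambda(H_1,\dots,H_m)$.*

*Proof.* If all $H_i$ vanish, both claims are trivial. Otherwise take $f_i(w+s)=\frac12s^\top H_is$, so that $2m\mathcal F=\|\sum_iH_i\|$. If the $p_i$ are feasible in Lemma A.1, then the functions $p_i(s)+p_i(-s)$, restricted to the sphere, are feasible for $\Lambda$. Hence $\Lambda\le2m\mathcal D_\phi\le2m\,\Gamma_m(\phi)\mathcal F$.

Under Assumption 2, feasible functions have the form $x^\top B_ix$ with $B_i\in\mathcal S$ and $B_i\succeq H_i$. Now use $\sum_i\operatorname{tr}B_i\le d\,\|\sum_iB_i\|$. ∎

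The next lemma is the main step. For subspaces defined by a zero pattern, its law is the $G$-Wishart distribution (Roverato, 2002). The argument is a one-sided version of Stein's integration by parts.

**Lemma A.3.** *Let $\mathcal S\subseteq\mathrm{Sym}_d$ be a subspace of dimension $\kappa$ containing $I$, and let $b\ge1$ be an integer. On the cone $K=\{X\in\mathcal S:X\succ0\}$, draw $X$ with density proportional to $e^{-\operatorname{tr}X}(\det X)^{b/2}$. Given $X$, draw $G\in\mathbb R^{d\times b}$ with independent $\mathcal N(0,X)$ columns, and set $U=X^{-1}G$. Then*
$$\mathbb E\operatorname{tr}X=N:=\kappa+\frac{bd}2,$$
*and, for every value of $G$ and every $H\succeq0$,*
$$c(H)\ \ge\ \tfrac12\,\mathbb E\big[\operatorname{tr}(U^\top HU)\,\big|\,G\big]. \tag{3}$$
*In particular, $H$ may depend on $G$.*

*Proof.* The cone $K$ is nonempty and open in $\mathcal S$. The density is integrable because $\|X\|_F\le\operatorname{tr}X$ on $K$. The weight $(\det X)^{b/2}$ is homogeneous of degree $bd/2$ on a cone of dimension $\kappa$. By polar coordinates, $\operatorname{tr}X$ has the Gamma law of shape $N$, whose mean is $N$.

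This weight cancels the normalizing factor of the Gaussian density. Thus the conditional density of $X$ given $G$ is proportional to
$$h(X)=\exp\big(-\operatorname{tr}X-\tfrac12\operatorname{tr}(G^\top X^{-1}G)\big),\qquad X\in K.$$
Let $B\in\mathcal S$ satisfy $B\succeq H$, and let $t>0$. Since $K+tB\subseteq K$,
$$\mathbb E\Big[\frac{h(X+tB)}{h(X)}\,\Big|\,G\Big]=\frac{\int_{K+tB}h}{\int_Kh}\le1 .$$
Jensen's inequality gives
$$\frac1{2t}\,\mathbb E\Big[\operatorname{tr}\Big(G^\top\big(X^{-1}-(X+tB)^{-1}\big)G\Big)\,\Big|\,G\Big]\le\operatorname{tr}B .$$
The integrand is nonnegative. Letting $t\downarrow0$ and applying Fatou's lemma, we obtain $\frac12\mathbb E[\operatorname{tr}(U^\top BU)\mid G]\le\operatorname{tr}B$. Finally use $B\succeq H$ and take the infimum over $B$. ∎

### A.2 Proof of Theorem 3.1

Put
$$\hat f_i(s)=f_i(w+s)+\tfrac12\|H_i\|(1-\|s\|^2).$$
This function is concave, majorizes $f_i(w+\cdot)$ on $\mathbb B$, and agrees with it on the sphere. It is also affine along a top eigenvector of $H_i$. Every point of $\mathbb B$ lies on a chord in that direction with both ends on the sphere. Therefore an affine function majorizes $f_i(w+\cdot)$ on $\mathbb B$ if and only if it majorizes $\hat f_i$.

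Lemma A.1 now gives $\mathcal D_0\ge\max_{\mathbb B}\frac1m\sum_i\hat f_i$. For equality, take $p_i$ to be the tangent plane of $\hat f_i$ at a maximizer $s^*$ of this average. By first-order optimality, $\frac1m\sum_ip_i$ is also maximized at $s^*$. This proves the formula. If $\nabla f(w)=0$, the maximum is attained at $s=0$, because $\bar H\preceq\bar\lambda I$.

The same chord argument, applied to $f$, gives $f(w+s)+\frac12\|\bar H\|(1-\|s\|^2)\le\mathcal F$ on $\mathbb B$. Hence
$$\mathcal D_0\le\mathcal F+\tfrac12(\bar\lambda-\|\bar H\|).$$
We have $\bar\lambda\le m\|\bar H\|$ because $H_i\preceq m\bar H$, and also $\bar\lambda\le\operatorname{tr}\bar H\le d\|\bar H\|$. Thus $\Gamma_m(0)\le\min\{m,d\}$. Equality holds when all $g_i=0$, $H_i=e_ie_i^\top$ for $i\le\min\{m,d\}$, and the remaining Hessians vanish. ∎

### A.3 Proof of Theorem 4.1

**Part (a).** Apply Lemma A.3 with $b=1$, so that $2N=2\kappa+d$. Let $\Sigma=\mathbb EX\succ0$ and $v=\Sigma^{-1/2}G$. Then $\mathbb E\,vv^\top=I$.

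Write $G=X^{1/2}\xi$, where $\xi$ is standard Gaussian and independent of $X$. Then $U^\top v=\xi^\top T\xi$ with $T=X^{-1/2}\Sigma^{-1/2}X^{1/2}$. Wick's formula and the inequality $\operatorname{tr}TT^\top\ge\operatorname{tr}T^2$ give
$$\mathbb E_\xi(\xi^\top T\xi)^2=(\operatorname{tr}T)^2+\operatorname{tr}T^2+\operatorname{tr}TT^\top\ \ge\ (\operatorname{tr}\Sigma^{-1/2})^2+2\operatorname{tr}\Sigma^{-1}.$$
Here we used that $T$ is similar to $\Sigma^{-1/2}$. Since $\operatorname{tr}\Sigma=N$, convexity shows that the right side is at least $d^3/N+2d^2/N$. By (3),
$$\mathbb E\,c(vv^\top)\ \ge\ \frac{d^2(d+2)}{2\kappa+d}. \tag{4}$$

The pair $(vv^\top,c(vv^\top))$ is an integrable random vector in a space of dimension $D+1$. Its mean lies in the convex hull of its range. By Carathéodory's theorem for cones, the mean is a nonnegative combination of at most $D+1$ of its values. Since $c$ is homogeneous, we obtain $H_1,\dots,H_{D+1}\succeq0$ with
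$$\sum_iH_i=I,\qquad\sum_ic(H_i)=\mathbb E\,c(vv^\top).$$
Give any remaining clients the zero Hessian. Lemma A.2, inequality (4) and $\kappa\le k+1$ prove (a).

**Part (b).** Take $m$ independent copies $(X_i,G_i,U_i)$ from Lemma A.3. Let $n=mb$, and form the $d\times n$ matrices $\mathbf G=[G_1\cdots G_m]$ and $\mathbf U=[U_1\cdots U_m]$. Taking $H=I$ in (3) shows that $\mathbb E\|\mathbf U\|_F^2<\infty$.

Almost surely $\mathbf G$ has full rank. Let $V=[V_1\cdots V_m]$ be its polar factor, which is the gradient of the nuclear norm $\|\cdot\|_*$ at $\mathbf G$. Set $H_i=V_iV_i^\top$, so that $\|\sum_iH_i\|=1$.

The conditional law of $X_i$ given $\mathbf G$ is its conditional law given $G_i$. Hence (3) applies to $H_i$. Lemma A.2 and Cauchy–Schwarz give
$$d\,\Gamma_m(\phi)\ \ge\ \frac12\,\mathbb E\sum_i\|V_i^\top U_i\|_F^2\ \ge\ \frac1{2b}\,\mathbb E\sum_i\langle V_i,U_i\rangle^2\ \ge\ \frac1{2n}\big(\mathbb E\langle V,\mathbf U\rangle\big)^2. \tag{5}$$

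Given $X_1,\dots,X_m$, the matrix $\mathbf G$ is Gaussian, and its log-density has gradient $-\mathbf U$. The nuclear norm is convex and Lipschitz, so its distributional Laplacian is a nonnegative measure. On the open set of full-rank matrices, this measure is given by the classical Laplacian $\Delta$. Integration by parts therefore yields
$$\mathbb E\langle V,\mathbf U\rangle\ \ge\ \mathbb E\,\Delta\|\mathbf G\|_*.$$

If $\sigma_1,\dots,\sigma_{n_-}$ are the singular values of $\mathbf G$, then
$$\Delta\|\mathbf G\|_*=\sum_{i\ne j}\frac1{\sigma_i+\sigma_j}+(n_+-n_-)\sum_i\frac1{\sigma_i}.$$
This is a case of the divergence formula of Candès et al. (2013). To check it, use orthogonal invariance to make $\mathbf G$ diagonal, and add $t$ to one entry. An off-diagonal entry of the square part replaces $\sigma_i+\sigma_j$ by $\sqrt{(\sigma_i+\sigma_j)^2+t^2}$. An entry outside the square part replaces $\sigma_i$ by $\sqrt{\sigma_i^2+t^2}$. Diagonal entries act linearly.

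The mean singular value is at most $\|\mathbf G\|_F/\sqrt{n_-}$. Put $\theta=1-\frac{n_-+1}{2n_+}\ge0$. Convexity of $1/x$ and the identity $n_-n_+=nd$ give
$$\Delta\|\mathbf G\|_*\ \ge\ \frac{nd\,\theta\sqrt{n_-}}{\|\mathbf G\|_F}.$$
Since $\mathbb E\|\mathbf G\|_F^2=nN$, Jensen's inequality gives $\mathbb E\langle V,\mathbf U\rangle\ge d\theta\sqrt{n\,n_-/N}$. Substituting into (5), we obtain $\Gamma_m(\phi)\ge d\,n_-\theta^2/(2N)$. Finally, $2N\le2k+2+bd$. ∎

### A.4 Proof of Theorem 4.2

**Dominating maps give gap at most $R$.** Let $\mathcal T$ be $R$-dominating, and put $B_i=\mathcal T(H_i)$. Define
$$p_i(s)=f_i(w)+g_i^\top s+\tfrac12s^\top B_is+\frac{\operatorname{tr}B_i}{2d}(1-\|s\|^2).$$
Its quadratic part is traceless and lies in the range of $\mathcal T$, so $p_i\in\mathcal P$. It majorizes $f_i(w+\cdot)$ on $\mathbb B$.

The average of the $p_i$ is harmonic, so it attains its maximum on the sphere. There it equals
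$$f(w+s)+\tfrac12s^\top\big(\mathcal T(\bar H)-\bar H\big)s.$$
The map $\mathcal T-\mathrm{id}$ is positive and sends $I$ to $(R-1)I$. Thus $\mathcal T(\bar H)-\bar H\preceq(R-1)\|\bar H\|I$. Lemma A.1 gives
$$\mathcal D_\phi-f(w)\le\mathcal F-f(w)+\tfrac{R-1}2\|\bar H\|\le R\,(\mathcal F-f(w)).$$

**The constructions.** Write $x=\sum_{a=1}^Rx_a$ according to the blocks. For $H\succeq0$, convexity gives $x^\top Hx\le R\sum_ax_a^\top Hx_a$, which is the usual pinching inequality. So the block map is $R$-dominating. Its rank is at most
$$\frac d2\big(\lceil d/R\rceil+1\big)\le\frac{d^2}{2R}+d,$$
and it equals $D$ when $R=1$.

The complex and quaternionic maps are dominating because each $J$ or $J_a$ is orthogonal. Their ranges are the complex Hermitian matrices of order $d/2$ and the quaternionic Hermitian matrices of order $d/4$. These spaces have real dimensions $d^2/4$ and $d^2/8-d/4$. Composing dominating maps multiplies their factors, which justifies the last two rows of the table. Theorem 3.1 gives $k^*(d)=0$.

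**The lower bound.** Theorem 4.1(a) gives
$$k^*(R)\ \ge\ \frac{d(d+2)}{2R}-\frac d2-1.$$
For $R\le d$ this is at least $d^2/(2R)-d/2$. For $R=1,2,4,d$ it equals the counts above. ∎

### A.5 Proof of Theorem 4.4

**Part (a).** We use the Gaussian waist theorem (Gromov, 2003; Klartag, 2017). Let $\gamma_p$ denote standard Gaussian measure on $\mathbb R^p$. For every continuous $\Phi:\mathbb R^p\to\mathbb R^q$ with $q\le p$, there is a fiber $A=\Phi^{-1}(y)$ such that
$$\gamma_p\{x:\operatorname{dist}(x,A)\le t\}\ \ge\ \gamma_q\{z:\|z\|\le t\}\qquad\text{for all }t>0.$$
In particular, $\int\operatorname{dist}(x,A)^2\,d\gamma_p\le q$.

We may assume $bd>k+1$, since the claim is otherwise trivial. Let $\psi=(\psi_0,\dots,\psi_k)$, and apply the theorem to
$$\Phi(Z)=\sum_{a=1}^b\psi(Ze_a),\qquad Z\in\mathbb R^{d\times b}.$$
Every $Z\in A$ has $\|Z\|_F^2=y_0$. Moreover $y_0>0$, since otherwise $A=\{0\}$ and the mean squared distance would be $bd>k+1$. The linear functional $\ell(p)=\sum_ap(Ze_a)$ on $\mathcal L$ is the same for all $Z\in A$.

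Let $G_1,\dots,G_m$ be independent standard Gaussian $d\times b$ matrices, and put $H_i=G_iG_i^\top$. For each outcome, choose a point $Z_i\in A$ nearest to $G_i$. If the $p_i$ are feasible for $\Lambda$, then
$$\ell(p_i)\ \ge\ \|G_i^\top Z_i\|_F^2\ \ge\ \frac{\langle G_i,Z_i\rangle^2}b\ \ge\ \frac{y_0}b\big(\|G_i\|_F^2-\operatorname{dist}(G_i,A)^2\big).$$
The last step holds because the line through $Z_i$ is at least as close to $G_i$ as $Z_i$ is.

On the other hand, $\sum_i\ell(p_i)\le y_0\max_{\|s\|=1}\sum_ip_i(s)$. By Lemma A.2, for every outcome,
$$\Gamma_m(\phi)\,\Big\|\sum_iG_iG_i^\top\Big\|\ \ge\ \Lambda\ \ge\ \frac1b\sum_i\big(\|G_i\|_F^2-\operatorname{dist}(G_i,A)^2\big).$$
The right side has mean at least $m(bd-k-1)/b$.

The norm of a standard Gaussian $d\times mb$ matrix has mean at most $\sqrt{mb}+\sqrt d$ (Davidson and Szarek, 2001). Its variance is at most $1$ by the Gaussian Poincaré inequality. Taking expectations proves (a).

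**Part (b).** For $M\in\mathrm{Sym}_d$, let $M_\pm$ be its positive and negative parts. With $\xi$ standard Gaussian, define
$$\Psi(M)=\mathbb E\,\psi(M_+^{1/2}\xi)-\mathbb E\,\psi(M_-^{1/2}\xi)\in\mathbb R^{k+1}.$$
This map is continuous and odd. The unit sphere of $\mathrm{Sym}_d$ has dimension $D-1\ge k+1$. By the Borsuk–Ulam theorem, $\Psi(M)=0$ for some $M\ne0$.

The functional $\ell(p)=\mathbb E\,p(M_\pm^{1/2}\xi)$ on $\mathcal L$ is then independent of the sign. In particular, $\tau=\operatorname{tr}M_+=\operatorname{tr}M_->0$. Let $H_1$ and $H_2$ be the orthogonal projections onto the ranges of $M_+$ and $M_-$, and let the other Hessians vanish. Then $\|\sum_iH_i\|=1$.

Feasible functions satisfy $\ell(p_1)\ge\tau$, $\ell(p_2)\ge\tau$, and $\ell(p_i)\ge0$ for $i>2$. Since $\sum_i\ell(p_i)\le\tau\max_{\|s\|=1}\sum_ip_i(s)$, we obtain $\Lambda\ge2$. Lemma A.2 completes the proof. ∎

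### A.6 Proof of Corollary 4.5

In Theorem 4.4(a), take $b=\lceil2(k+1)/d\rceil$. The numerator is at least $md/2$, and the denominator is at most $2mb+3d$. Hence
$$\frac1{\Gamma^*}\le\frac{8(k+1)}{d^2}+\frac4d+\frac6m,$$
which gives the lower bound.

Theorem 3.1 gives $\Gamma^*\le\min\{m,d\}$, and this proves the upper bound when $k+1<2d$. Otherwise use $R=\lceil d^2/(k+1)\rceil\le2d^2/(k+1)$ blocks. They require at most $d^2/(2R)+d-1\le k$ features.

For the first regime, take $b=\lceil\sqrt{(k+1)/m}\,\rceil$ in Theorem 4.4(a). Then $(k+1)/(bd)\to0$ and $mb/d\to0$, so the bound is $(1-o(1))m$.

In the second regime, $k/d\to\infty$. Using $\lceil d^2/(2(k-d))\rceil$ blocks gives gap at most $(1+o(1))\rho$. For the matching lower bound, take $b=\lceil d/\sqrt{m\rho}\,\rceil$ in Theorem 4.1(b). Then
$$\frac d{mb}\le\sqrt{\frac\rho m}\to0,\qquad\frac{bd}{2k}\le\sqrt{\frac\rho m}+\frac\rho d\to0,$$
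so the bound is $(1-o(1))\rho$. Finally, take $b=\lceil2(k+1)/d\rceil\sim d/\rho$ in Theorem 4.4(a). Then $mb/d\to\infty$, and the bound is at least $(\frac12-o(1))\rho$. ∎

### A.7 Proof of Corollary 4.7

Let $S_h$ be the Hermitian part of $S$. Its real dimension is $\kappa=\dim S$. Since $T=0$ is strictly feasible, semidefinite duality gives
$$\vartheta(S)=\max_{\|v\|=1}\ \min\{\operatorname{tr}B:B\in S_h,\ B\succeq vv^*\}. \tag{6}$$

Identify $\mathbb C^d$ with $\mathbb R^{2d}$. Then $S_h$ becomes a $\kappa$-dimensional subspace of $\mathrm{Sym}_{2d}$ containing $I$, and traces double. Because $|v^*x|^2\ge(\operatorname{Re}v^*x)^2$, the complex inequality $B\succeq vv^*$ implies the real inequality $B\succeq vv^\top$. Thus $c(vv^\top)\le2\vartheta(S)\|v\|^2$.

Apply (4) in dimension $2d$, where $\mathbb E\|v\|^2=2d$. This gives
$$4d\,\vartheta(S)\ \ge\ \frac{4d^2(2d+2)}{2\kappa+2d},$$
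which is the claimed inequality.

For equality, take $B=I$ in (6) when $S=\mathbb CI$, and $B=vv^*$ when $S=M_d(\mathbb C)$. For even $d$, let $J$ be antiunitary with $J^2=-I$, and let $S_h$ consist of the Hermitian matrices that commute with $J$. Then $\kappa=d(d-1)/2$, so the lower bound equals $2$. The matrix $B=vv^*+(Jv)(Jv)^*$ lies in $S_h$ and has trace $2$. ∎
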